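\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\edim}{\epsilon\mbox{-dim}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Rademacher Complexity of Multi-category Margin Classifiers:\\ from the Number of Categories to the Confusion Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under polynomial growth of the fat-shattering dimensions, guaranteed risks for multi-category margin classifiers deteriorate with the number $C$ of categories, even if most categories are hardly ever confused. We show that $C$ can be replaced by the confusion profile, that is, by the frequencies $\pi_k$ with which the categories take part in margin errors. The Rademacher complexity on $m$ points is bounded by a sum in which category $k$ is charged for $m\pi_k$ points only. The bound is optimal for each profile, up to a constant if the growth rate differs from $2$ and up to a squared iterated logarithm if it equals $2$. It yields a guaranteed risk in which $C$ does not appear. For the uniform profile, which imposes no constraint, it improves all three cases of the bound of Musayeva, Lauer and Guermeur.
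\end{abstract}

\section{Introduction}
In a problem with many categories, errors are seldom spread evenly. A few categories account for most of the confusion matrix, and the others form a long tail. Risk bounds derived under minimal learnability assumptions do not see this: they charge each of the $C$ categories the same amount. This paper determines how much each category should be charged.

For Lipschitz margin losses, the control term of a guaranteed risk is a Rademacher complexity. Its dependency on $C$ is linear in \cite{KMS} and sublinear in \cite{Gue}. Suppose that the fat-shattering dimensions of the scores grow like $\epsilon^{-d}$. For a sample of size $m$, Theorem~3 of Musayeva, Lauer and Guermeur \cite{MLG} gives bounds of order
\begin{equation}\label{eq:old}
\sqrt{\frac Cm}\ln^{\frac{d+1}2}C,\qquad
\sqrt{\frac Cm}\,\ln C\,\ln\frac mC\,\sqrt{\ln m},\qquad
\frac{\sqrt C}{m^{1/d}}\ln^{2-\frac d2}C\,\sqrt{\ln m}
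\end{equation}
for $d<2$, $d=2$ and $d>2$, respectively. Sup-norm covering numbers lead to contraction inequalities for general losses, at the price of a factor of at least $\ln^{3/2}m$ \cite{LDZK,FR}; Reeve and Kab\'an \cite{RK} localize them at the total loss. Decompositions of the fat-shattering dimension, scaling as $C\ln^2C$ and $C\ln^{1+\eta}C$, are due to Musayeva \cite{Mus} and to Attias and Kontorovich \cite{AK}. For linear scores on Euclidean balls, the order $\sqrt{C\ln C/m}$ was recently obtained in \cite{KM}. None of these bounds depends on how the errors are shared among the categories.

We keep the hypothesis of \cite{MLG} and consider the classifiers for which category $k$ takes part in margin errors with frequency at most $\pi_k$. For $d\ne2$ and $\nu=1/\max(2,d)$, we bound their Rademacher complexity by a multiple of
\[
\sum_k\pi_k\min\left\{1,\left(\frac{\ln(e/\pi_k)}{m\pi_k}\right)^{\nu}\right\},
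\]
and we prove a matching lower bound. For a summable profile, this tends to zero with $m$ uniformly in $C$. The difficulty is that the points on which a category competes are not known in advance, since they depend on the scores of all the other categories. We therefore insert the categories by decreasing frequency, so that each insertion modifies the loss on few points, and we bound the metric entropy of such sparse modifications. For $d=2$, all scales contribute to the chaining. A second argument then shows that the cost of locating a category is paid once, rather than at every scale.

Section~\ref{sec:frame} sets up the framework. Section~\ref{sec:entropy} gives the metric entropy bound. Section~\ref{sec:rad} contains the bound on the Rademacher complexity, its converse and the guaranteed risk, and Section~\ref{sec:conc} concludes. The proofs of the entropy bound and of the converse are in Appendices~\ref{app:sparse} and~\ref{app:lower}, and two technical results are in Appendix~\ref{app:tech}.

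\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. On $\mathbb R^m$, $\|x\|_p=(\frac1m\sum_i|x_i|^p)^{1/p}$ and $\langle x,y\rangle=\sum_ix_iy_i$. The letter $c$ denotes positive constants that depend only on $d$ and may change at each occurrence.

\section{Theoretical Framework}\label{sec:frame}
The setting and the measurability conventions are those of \cite{MLG}. Let $C\ge3$ and let $P$ be a probability measure on $\mathcal Z=\mathcal X\times[C]$. A sample $z_i=(x_i,y_i)$, $i\in[m]$, has empirical measure $P_m$.

\begin{definition}[Margin functions and risks]
Let $\G=\prod_{k=1}^C\G_k$ be a class of functions from $\mathcal X$ into $[-M_\G,M_\G]^C$ and let $\gamma\in(0,1]$. For $g\in\G$, set
\[
f_g(x,y)=\tfrac12\Big(g_y(x)-\max_{k\ne y}g_k(x)\Big),\qquad f_{g,\gamma}=(f_g)_+\wedge\gamma,\qquad \phi_\gamma(t)=1-\frac{t_+\wedge\gamma}\gamma .
\]
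The risk of $g$ is $L(g)=P(f_g\le0)$. The margin risks $L_\gamma(g)$ and $L_{\gamma,m}(g)$ are the means of $\phi_\gamma(f_g)$ under $P$ and $P_m$. For $\G'\subseteq\G$, let $\F_{\G',\gamma}=\{f_{g,\gamma}:g\in\G'\}$.
\end{definition}

\begin{definition}[Capacity measures]
For $\mathcal U\subset\mathbb R^m$, let $\hat R_m(\mathcal U)=\frac1m\E\sup_{U\in\mathcal U}\langle\sigma,U\rangle$, where $\sigma$ is uniform on $\{-1,1\}^m$, and $\hat R_m(\emptyset)=0$. A function class is identified with its restriction to the sample. The covering number $\N_p(\epsilon,\mathcal U)$ is the least number of closed $\|\cdot\|_p$-balls of radius $\epsilon$ that cover $\mathcal U$.

A class $\F$ $\epsilon$-shatters $t_1,\dots,t_n$ if there are reals $v_i$ such that, for every $I\subseteq[n]$, some $f\in\F$ has $f(t_i)\ge v_i+\epsilon$ for $i\in I$ and $f(t_i)\le v_i-\epsilon$ for $i\notin I$. The largest such $n$ is the fat-shattering dimension $\edim(\F)$.
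\end{definition}

This dimension does not increase if one subtracts a fixed function, truncates the values to an interval, or repeats points of the domain. We assume Hypothesis~1 of \cite{MLG} throughout, with its constant increased to $1$ if necessary.

\begin{hypothesis}\label{hyp}
There are $K\ge1$ and $d>0$ such that $\edim(\G_k)\le K\epsilon^{-d}$ for all $k$ and all $\epsilon>0$.
\end{hypothesis}

We set $D=K\gamma^{-d}\ge1$, so that $\edim(\G_k/\gamma)\le D\epsilon^{-d}$.

A point $(x,y)$ is a \emph{margin error} of $g$ if $f_g(x,y)<\gamma$. It then \emph{involves} two categories: $y$, and the smallest $k\ne y$ that maximizes $g_k(x)$. Let $E_k(g)$ be the set of margin errors that involve $k$. Its probability is the sum of the $k$th row and the $k$th column of the confusion matrix of the margin errors.

\begin{definition}[Confusion profile]
A profile is a nonzero $\pi\in[0,1]^C$ with $\sum_k\pi_k\le2$. For a probability measure $Q$ on $\mathcal Z$, $\G(\pi,Q)$ is the set of $g\in\G$ such that
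\[
\forall\theta>0,\qquad Q\Big(\bigcup_{k:\pi_k<\theta}E_k(g)\Big)\le\sum_{k:\pi_k<\theta}\pi_k .
\]
\end{definition}

This class contains every $g$ with $Q(E_k(g))\le\pi_k$ for all $k$. For $\pi_k=r/C$, it consists of the classifiers with margin error rate at most $r$. In particular, \emph{for $\pi_k=1/C$ it is the whole class $\G$}.

To pass from $Q=P_m$ to $Q=P$, we shall need to lower the loss by one penalty per category. We thus work from the start with a larger set of loss vectors.

\begin{definition}[Admissible loss vectors]\label{def:adm}
Fix the sample and the profile. The \emph{options} at point $i$ are $0$ and the categories $k\ne y_i$. For $g\in\G$ and $\beta\in[0,1]^C$, set
\[
\Psi_{i0}=0,\qquad\Psi_{ik}=\phi_\gamma\Big(\frac{g_{y_i}(x_i)-g_k(x_i)}2\Big)-\beta_{y_i}-\beta_k,\qquad F_i(g,\beta)=\max_s\Psi_{is}\in[0,1].
\]
Let $q_i$ be a probability vector supported on the options that attain this maximum. The associated \emph{loads} are $a_{ik}=q_{ik}$ for $k\ne y_i$ and $a_{iy_i}=1-q_{i0}$. The pair $(g,\beta)$ is \emph{admissible} if the $q_i$ can be chosen so that
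\begin{equation}\label{eq:adm}
\forall\theta>0,\qquad\sum_{k:\pi_k<\theta}\sum_ia_{ik}\le4m\sum_{k:\pi_k<\theta}\pi_k .
\end{equation}
We denote by $\V$ the set of vectors $F(g,\beta)$ with $(g,\beta)$ admissible.
\end{definition}

If $g\in\G(\pi,P_m)$, then $(g,0)$ is admissible and $F_i(g,0)=1-f_{g,\gamma}(z_i)/\gamma$. Hence
\begin{equation}\label{eq:reduce}
\hat R_m(\F_{\G(\pi,P_m),\gamma})\le\gamma\hat R_m(\V).
\end{equation}
We shall also use the following fact. If $\psi\ge0$ is nonincreasing, then
\begin{equation}\label{eq:layer}
\Big(\forall\theta>0,\ \sum_{k:\pi_k<\theta}w_k\le\sum_{k:\pi_k<\theta}\pi_k\Big)\quad\Longrightarrow\quad\sum_kw_k\psi(\pi_k)\le\sum_k\pi_k\psi(\pi_k).
\end{equation}
Indeed, every nonempty set $\{k:\psi(\pi_k)>t\}$ has the form $\{k:\pi_k<\theta\}$, and one integrates over $t$.

\section{Combinatorial Metric Entropy Bound for Sparse Maxima}\label{sec:entropy}
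The transition from dimensions to entropies is provided by a consequence of the work of Rudelson and Vershynin \cite{RV}, proved in Appendix~\ref{app:tech}.

\begin{lemma}[After \cite{RV}]\label{lem:part}
Let $\F$ be a bounded class on a finite set, with $\edim(\F)\le V\epsilon^{-d}$ for all $\epsilon>0$. Let $\kappa_r=(2^rr^{d+2})^{1/d}$. For every probability measure $\mu$ and every $\epsilon>0$, $\F$ can be partitioned into at most $\exp(cV\epsilon^{-d})$ cells, each of which has $L_{2^r}(\mu)$-diameter at most $\kappa_r\epsilon$ for all integers $r\ge1$.
\end{lemma}

We say that a bounded class on a finite set has \emph{entropy constant} $V$ if, for all $\mu$ and $\epsilon$, it can be partitioned into at most $\exp(V\epsilon^{-d})$ cells of $L_2(\mu)$-diameter at most $\epsilon$. In this section and in the first case of the proof of Theorem~\ref{thm:main}, $p$ is the smallest power of two with $p\ge\max(2,8d)$. The next theorem is proved in Appendix~\ref{app:sparse}.

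\begin{theorem}\label{thm:sparse}
Let $\HH$ be a class on $[m]\times[B]$ with entropy constant $V$, and let $\tau\in(0,1]$. Let $\mathcal U$ be the set of vectors $(\max_sh(i,s)_+)_{i\in[m]}$, $h\in\HH$, that have at most $\tau m$ nonzero coordinates. Then, for all $\epsilon>0$,
\[
\ln\N_p(\epsilon\tau^{1/p},\mathcal U)\le cV\epsilon^{-d}\ln(eB/\tau).
\]
\end{theorem}

We apply it to the loss restricted to the frequent categories. For $\theta>0$, let $F^\theta_i$ be the maximum of $\Psi_{i0}$ and of the $\Psi_{ik}$ with $\pi_{y_i}\wedge\pi_k\ge\theta$. Let $\V^\theta$ be the set of vectors $F^\theta$ given by admissible pairs. Thus $\V^\theta\subseteq\{0\}$ for $\theta>1$. Set
\[
N(\theta)=\sum_k\frac{\pi_k}\theta\wedge\Big(\frac{\pi_k}\theta\Big)^{1/4},\qquad\tau(\theta)=\theta N(\theta)\le2,\qquad\ell(\theta)=\ln\frac e\theta,\qquad A=(2\cdot3^d)^8 .
\]
At most $N(\theta)$ categories have $\pi_k\ge\theta$, and
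\begin{equation}\label{eq:reg}
N(A\theta)\le A^{-1/4}N(\theta),\qquad\tau(\theta)\le\tau(A\theta)\le A\tau(\theta).
\end{equation}
If $F_i>F_i^\theta$, then every maximizing option at $i$ loads a category with $\pi_k<\theta$. By \eqref{eq:adm},
\begin{equation}\label{eq:supp}
|\{i:F_i\ne F_i^\theta\}|\le4m\tau(\theta).
\end{equation}

\begin{corollary}\label{cor:ent}
For all $\theta\in(0,1]$ and $\epsilon>0$,
$\ \ln\N_p(\epsilon\tau(\theta)^{1/p},\V^\theta)\le cDN(\theta)\ell(\theta)\epsilon^{-d}$.
\end{corollary}

\begin{proof}
We first compare $\V^\theta$ with $\V^{A\theta}$. We may assume $N(\theta)\ge1$, since otherwise $F^\theta=0$. Each point then has at most $N(\theta)$ options in the definition of $F^\theta$. We pad these lists with copies of option $0$ to give them the same length.

Restricted to the categories with $\pi_k\ge\theta$, the classes $\{(i,k)\mapsto g_k(x_i)/\gamma\}$ and $\{k\mapsto\beta_k\}$ have dimension at most $DN(\theta)\epsilon^{-d}$ at scale $\epsilon$. Given a measure on the pairs $(i,k)$, apply Lemma~\ref{lem:part} to both classes, for this measure and for its image under $(i,k)\mapsto(i,y_i)$. Intersecting the four partitions shows that the functions $(i,s)\mapsto\Psi_{is}$ on these options have entropy constant $cDN(\theta)$.

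Fix a centre $h$ of a $\delta$-cover of $\V^{A\theta}$, and consider the admissible pairs for which $\xi=F^{A\theta}-h$ satisfies $\|\xi\|_p\le\delta$. Put
\[
\tau=4\tau(A\theta),\qquad t=\delta\tau^{-1/p},\qquad U=F^\theta-F^{A\theta}\ge0,\qquad W=(F^\theta-h-t)_+=(U+\xi-t)_+ .
\]
If $W_i>0$, then $U_i>0$ or $\xi_i>t$. By \eqref{eq:supp} and Markov's inequality, $W$ has at most $2\tau m$ nonzero coordinates. Moreover $|U_i+\xi_i-W_i|\le|\xi_i|+t\one_{\{U_i>0\}}$, so $\|F^\theta-h-W\|_p\le2\delta$.

Since $W_i=\max_s(\Psi_{is}-h_i-t)_+$, Theorem~\ref{thm:sparse} applies to the vectors $W$ with sparsity $1\wedge2\tau$. We have $N(\theta)/(1\wedge2\tau)\le2/\theta$. Covering these vectors at radius $\delta$ therefore gives
\[
\ln\N_p(3\delta,\V^\theta)\le\ln\N_p(\delta,\V^{A\theta})+cDN(\theta)\ell(\theta)\tau(\theta)^{d/p}\delta^{-d}.
\]
Iterate this inequality until the threshold exceeds $1$. By \eqref{eq:reg}, each step multiplies the last term by at most $3^dA^{-1/4+d/p}\le1/2$, and the claim follows.
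\end{proof}

\section{Bound on the Rademacher Complexity}\label{sec:rad}
For $\theta\in(0,1]$, with $\ell=\ell(\theta)$, define
\[
u=u(\theta)=\frac{m\theta}{D\ell},\qquad\Lambda=\Lambda(\theta)=\ln(e+u),\qquad
\rho(\theta)=1\wedge\begin{cases}u^{-1/2}&\mbox{if }d<2,\\ \sqrt{D\Lambda(\Lambda+\ell)/(m\theta)}&\mbox{if }d=2,\\ u^{-1/d}&\mbox{if }d>2.\end{cases}
\]
Let $\bar\rho=\rho$ if $d\ne2$. If $d=2$, let
\[
\bar\rho(\theta)=1\wedge\sqrt{D\Lambda\big(\Lambda+\ell\ln^4(e\ell)\big)/(m\theta)}\ \le\ \rho(\theta)\ln^2(e\ell).
\]
Finally, $\rho(0)=\bar\rho(0)=1$. Our main result and its converse are as follows.

\begin{theorem}\label{thm:main}
Under Hypothesis~\ref{hyp}, for every $\gamma\in(0,1]$, every profile $\pi$ and every sample,
\[
\hat R_m(\F_{\G(\pi,P_m),\gamma})\le\gamma\hat R_m(\V)\le c\,\gamma\sum_k\pi_k\bar\rho(\pi_k).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $K\ge1$, $d>0$, $\gamma\in(0,1]$, and let $\pi$ be a profile with $\pi_1=\pi_2\ge\dots\ge\pi_C\ge1/m$. There are a class $\G$ satisfying Hypothesis~\ref{hyp}, with $M_\G=1$, and a sample such that
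\[
\hat R_m(\F_{\G(\pi,P_m),\gamma})\ge c\,\gamma\sum_k\pi_k\rho(\pi_k).
\]
\end{theorem}

The conditions in Theorem~\ref{thm:lower} only reflect that an error involves two categories and has empirical frequency at least $1/m$. Its proof is in Appendix~\ref{app:lower}. The choice $\pi_k=1/C$ in Theorem~\ref{thm:main} gives a bound for the whole class.

\begin{corollary}\label{cor:all}
Under Hypothesis~\ref{hyp}, with $\Lambda_0=\ln(e+m\gamma^2/(KC))$, for every sample,
\[
\hat R_m(\F_{\G,\gamma})\le c\begin{cases}
\gamma^{1-d/2}\sqrt{KC\ln(C)/m}&\mbox{if }d<2,\\
\sqrt{KC/m}\,\big(\Lambda_0+\sqrt{\Lambda_0\ln C}\,(\ln\ln(eC))^2\big)&\mbox{if }d=2,\\
(KC\ln(C)/m)^{1/d}&\mbox{if }d>2.\end{cases}
\]
\end{corollary}

Each line improves the corresponding bound in \eqref{eq:old}, and no relation between $m$ and $C$ is required. For $d=2$, the leading term as $m\to\infty$ carries no logarithm of $C$.

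Other profiles give much larger gains. Let $d\ne2$, $\nu=1/\max(2,d)$, and fix $K$ and $\gamma$.
\begin{itemize}
\item If $\pi_k$ is proportional to $k^{-s}$, the bound is $O(m^{-\nu})$ for $s>1/(1-\nu)$, which is the bi-class rate. It is $O((\ln(m)/m)^{1-1/s})$ for $1<s<1/(1-\nu)$. Both hold uniformly in $C$, even for $C>m$.
\item For the classifiers with margin error rate at most $r$, the bound is $O(r^{1-\nu}(C\ln(C/r)/m)^\nu)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is \eqref{eq:reduce}. We bound $\hat R_m(\V)$, assuming that $\V$ is nonempty.

\paragraph{First case: $d\ne2$}
The function $u$ is increasing. If $u(1)\le1$, then $\rho\equiv1$, and it suffices to note that $\|F\|_1\le4\sum_k\pi_k$ by \eqref{eq:adm}. Otherwise, define $\theta_0$ by $u(\theta_0)=1$, put $\theta_r=A^r\theta_0$, and let $R$ be the first index with $\theta_R>1$. Then
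\[
F=(F-F^{\theta_0})+\sum_{r=0}^{R-1}(F^{\theta_r}-F^{\theta_{r+1}}),\qquad\|F-F^{\theta_0}\|_1\le4\tau(\theta_0).
\]

Fix $\theta=\theta_r$ with $r<R$, and write $\tau=\tau(\theta)$ and $u=u(\theta)\ge1$. Let $\mathcal U_r$ be the set of differences $F^\theta-F^{A\theta}$. By Corollary~\ref{cor:ent} and \eqref{eq:reg}, $\mathcal U_r$ has a cover of radius $\epsilon\tau^{1/p}$, with centres in $\mathcal U_r$, of log-cardinality at most
\[
cDN(\theta)\ell(\theta)\epsilon^{-d}=cm\tau u^{-1}\epsilon^{-d}.
\]
The elements of $\mathcal U_r$ lie in $[0,1]^m$ and have at most $c\tau m$ nonzero coordinates. By H\"older's inequality, the same cover thus has radius $c\epsilon\sqrt\tau$ in $\|\cdot\|_2$ and $c\epsilon\tau$ in $\|\cdot\|_1$.

Chain from the zero vector through these covers, for $\epsilon=2^{-j}$, $j\in[J]$. Bound each link by the inequality $\hat R_m(\mathcal S)\le\max_{\mathcal S}\|\cdot\|_2\sqrt{2\ln|\mathcal S|/m}$ for finite sets, and the remainder by its $\|\cdot\|_1$-norm. This gives
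\[
\hat R_m(\mathcal U_r)\le c\tau\Big(2^{-J}+u^{-1/2}\sum_{j=1}^J2^{j(d/2-1)}\Big).
\]
Let $J\to\infty$ if $d<2$, and take $J=\lceil\frac1d\log_2u\rceil$ if $d>2$. In both cases $\hat R_m(\mathcal U_r)\le c\tau u^{-\nu}$. Therefore
\[
\hat R_m(\V)\le c\sum_k\sum_{r=0}^{R-1}\big(\pi_k\wedge\pi_k^{1/4}\theta_r^{3/4}\big)\,u(\theta_r)^{-\nu}.
\]
Fix $k$. Since $u(A\theta)\ge Au(\theta)$, the terms with $\theta_r\ge\pi_k$ sum to at most $c\pi_k\rho(\pi_k)$. If $x=\pi_k/\theta_r>1$, then $1\le u(\pi_k)/u(\theta_r)\le x\ln(ex)$, so the term is at most $\pi_k\rho(\pi_k)x^{-1/4}\sqrt{\ln(ex)}$. As $x$ runs through a geometric sequence, these terms also sum to at most $c\pi_k\rho(\pi_k)$.

\paragraph{Second case: $d=2$}
The preceding argument would pay $\sqrt\ell$ at each of about $\Lambda$ scales. Instead, we cover each class $\G_k$ with respect to the conditional mean of its loads, and we let the entropy of that mean telescope. This accounting is borrowed from the analysis of Thompson sampling by Russo and Van Roy \cite{RVR}.

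Assign to each $\sigma$ an arbitrary admissible pair $(g,\beta)$, with loss vector $F$ and loads $a_{ik}$ satisfying \eqref{eq:adm}. It suffices to bound $\E\langle\sigma,F\rangle$. Let $\lambda_j=4^{-j}$ for $j\in\mathbb Z$. We shall construct increasing partitions $\A_j$ of $\{-1,1\}^m$, trivial for small enough $j$. Given $\sigma$, let the $\sigma^j$ be independent, with $\sigma^j$ uniform on the cell of $\A_j$ that contains $\sigma$. Lemma~\ref{lem:chain} in Appendix~\ref{app:tech} gives
\begin{equation}\label{eq:chain}
\E\langle\sigma,F\rangle\le c\sum_j\big(\lambda_j\ln|\A_j|+\lambda_j^{-1}V_j\big),\qquad V_j=\E\sum_i\big(\lambda_j\wedge|F_i(\sigma)-F_i(\sigma^j)|\big)^2 .
\end{equation}
If $\sigma$ and $\sigma'$ carry the pairs $(g,\beta)$ and $(g',\beta')$, set $\Delta_{ik}(\sigma,\sigma')=|g_k(x_i)-g_k'(x_i)|/\gamma+|\beta_k-\beta_k'|$. If option $k\ne0$ is maximizing at $i$ for $\sigma$, then $F_i(\sigma)-F_i(\sigma')\le\Delta_{iy_i}+\Delta_{ik}$. If option $0$ is maximizing, this difference is nonpositive. Averaging over $q_i$, and using that $(\sigma,\sigma^j)$ is exchangeable, we obtain
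\begin{equation}\label{eq:V}
V_j\le4\sum_k\E\sum_ia_{ik}(\sigma)\big(\lambda_j\wedge1\wedge\Delta_{ik}(\sigma,\sigma^j)\big)^2 .
\end{equation}

\emph{The partitions.} For a category $k$, write $n=m\pi_k$ and $\bar n=\E\sum_ia_{ik}$, and evaluate $\bar\rho,u,\ell,\Lambda$ at $\pi_k$. Call $k$ \emph{active} at level $j$ if $\bar\rho<1$ and $\bar\rho\le\lambda_j\le1/\bar\rho$. Since $\bar\rho<1$ implies $\bar\rho^2\ge1/u$, there are at most $2\Lambda$ such levels. At these levels, set
\[
\epsilon_j^2=\frac{\lambda_jD\Lambda}{n\bar\rho}.
\]
Let $p_i^j=\E[a_{ik}\mid\A_j]\in[0,1]$. To obtain $\A_j$, split each cell of $\A_{j-1}$ as follows, for every category $k$ active at level $j$. First split according to the cell of $(g_k(x_i)/\gamma)_i$ in Lemma~\ref{lem:part}, applied with $\epsilon_j$ and with $\mu$ proportional to $(p_i^{j-1})_i$; omit this step if that vector is zero. Then split according to the position of $\beta_k$ in a partition of $[0,1]$ into $\lceil1/\epsilon_j\rceil$ equal intervals.

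At an active level, category $k$ multiplies the number of cells by at most $\exp(cD\epsilon_j^{-2})$. Its total contribution to $\sum_j\lambda_j\ln|\A_j|$ is thus at most $cn\bar\rho$. By \eqref{eq:V}, its inactive levels contribute at most $4\bar n\sum\lambda_j^{-1}(\lambda_j\wedge1)^2\le c\bar n\bar\rho$ to $\sum_j\lambda_j^{-1}V_j$.

\emph{The active levels.} Fix $k$ with $\bar\rho<1$, and let $j^*$ be its last active level. For this computation only, we reinterpret the index $j^*+1$ as referring to the partition into singletons, so that $\sigma^{j^*+1}=\sigma$ and $p_i^{j^*+1}=a_{ik}$. For active $j$ and $l$, set
\[
e_j=\E\sum_ia_{ik}(\sigma)\Delta_{ik}(\sigma,\sigma^j)^2,\qquad t_l=\E\sum_ip_i^{l+1}\Delta_{ik}(\sigma^{l+1},\sigma^l)^2 .
\]
Given $\A_{l+1}$, the pair $(\sigma^l,\sigma^{l+1})$ is independent of $\sigma$, so $p_i^{l+1}$ may be replaced by $a_{ik}(\sigma)$ in $t_l$. The triangle inequality then gives $\sqrt{e_j}\le\sum_{l=j}^{j^*}\sqrt{t_l}$. Since $\epsilon_{l+1}=\epsilon_l/2$, Young's convolution inequality yields
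\begin{equation}\label{eq:young}
\sum_je_j/\epsilon_j^2\le4\sum_lt_l/\epsilon_l^2 .
\end{equation}

Put $X_i=\Delta_{ik}(\sigma^{l+1},\sigma^l)/(2\epsilon_l)$. As $\sigma^l$ and $\sigma^{l+1}$ both lie in the $\A_l$-cell of $\sigma$,
\[
\forall r\ge1,\qquad\sum_ip_i^{l-1}(X_i/\kappa_r)^{2^r}\le\sum_ip_i^{l-1},\qquad\mbox{with }\kappa_r^2=2^rr^4 .
\]
Where $p_i^{l+1}>0$, let $\iota_i=\ln(p_i^{l+1}/p_i^{l-1})$. Let $B_1=\{i:\iota_i\le1\}$ and $B_r=\{i:2^{r-2}<\iota_i\le2^{r-1}\}$ for $r\ge2$. The inequality $X^2\le y^2(1+(X/y)^{2^r})$ with $y=e\kappa_r$ gives
\[
\sum_{i\in B_r}p_i^{l+1}X_i^2\le e^2\kappa_r^2\Big(\sum_{i\in B_r}p_i^{l+1}+e^{-2^{r-1}}\sum_ip_i^{l-1}\Big).
\]
Summing over $r$ and taking expectations,
\begin{equation}\label{eq:t}
t_l/\epsilon_l^2\le c\bar n+c\,\E\sum_{i:\iota_i>1}p_i^{l+1}\iota_i\ln^4(e\iota_i).
\end{equation}
If $\iota_i>x$, then $p_i^{l-1}<e^{-x}$. Hence, for $x\ge2\ell$,
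\[
\E\sum_ip_i^{l+1}\one_{\{\iota_i>x\}}\le\E\sum_ip_i^{l-1}\one_{\{p_i^{l-1}<e^{-x}\}}\le me^{-x}\le ne^{-x/2},
\]
and the indices with $\iota_i>2\ell$ contribute at most $cn$ to \eqref{eq:t}.

For the other indices, we use $x\ln x\le e(x\ln x-x+1)$ for $x\ge e$, whose right-hand side is nonnegative for all $x\ge0$. With $x=p_i^{l+1}/p_i^{l-1}$, it gives
\[
\E\sum_{i:\iota_i>1}p_i^{l+1}\iota_i\le e(H_{l-1}-H_{l+1}),\qquad H_l=\E\sum_ip_i^l\ln(1/p_i^l).
\]
The sequence $H_l$ is nonincreasing. Also $0\le H_l\le\bar n\ell+n$, because $x\ln(1/x)\le x\ln(1/\pi_k)+\pi_k$. Summing \eqref{eq:t} over the active levels and applying \eqref{eq:young}, we get
\[
\sum_j\frac{e_j}{\lambda_j}\le c\,\frac{D\Lambda}{n\bar\rho}(n+\bar n)\big(\Lambda+\ell\ln^4(e\ell)\big)=c(n+\bar n)\bar\rho .
\]

\emph{Summation over the categories.} We have shown that
\[
\E\langle\sigma,F\rangle\le c\sum_k\Big(m\pi_k+\E\sum_ia_{ik}\Big)\bar\rho(\pi_k).
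\]
Now $\bar\rho^2=1\wedge(D\Lambda^2/(m\theta)+\Lambda\ln^4(e\ell)/u)$. The second summand is nonincreasing in $\theta$. For the first, $\Lambda(\theta')\le\Lambda(\theta)+2\ln(\theta'/\theta)$ whenever $\theta'\ge\theta$. So $\bar\rho$ is within a constant factor of the nonincreasing function $\theta\mapsto\sup_{\theta'\ge\theta}\bar\rho(\theta')$. We conclude by \eqref{eq:adm} and \eqref{eq:layer}.
\end{proof}

We turn to the guaranteed risk. It does not follow from the usual supremum inequality, because a classifier in $\G(\pi,P)$ may violate the profile on the sample. The penalties of Definition~\ref{def:adm} remove such violations.

\begin{theorem}\label{thm:risk}
Assume Hypothesis~\ref{hyp}, and fix $\gamma\in(0,1]$, $\delta\in(0,1)$ and a profile $\pi$. With $P^m$-probability at least $1-\delta$,
\[
\forall g\in\G(\pi,P),\qquad L(g)\le L_\gamma(g)\le L_{\gamma,m}(g)+c\sum_k\pi_k\bar\rho(\pi_k)+\sqrt{\frac{\ln(1/\delta)}{2m}} .
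\]
\end{theorem}

\begin{proof}
By the bounded differences inequality, it suffices to bound $\E\sup_g(L_\gamma(g)-L_{\gamma,m}(g))$. Add an independent sample $z_{m+1},\dots,z_{2m}$. Let $S$ be the supremum of $\sum_{i>m}F_i-\sum_{i\le m}F_i$ over the pairs $(g,\beta)$ for which \eqref{eq:adm} can be met with $i$ ranging over $[2m]$. This set of pairs is invariant under exchanging $z_i$ and $z_{m+i}$, and its elements are admissible on each half. Symmetrization and Theorem~\ref{thm:main} give $\E S\le cm\sum_k\pi_k\bar\rho(\pi_k)$.

Fix the first sample and $g\in\G(\pi,P)$. Let $\bar n_k=mP(E_k(g))$, and let $M_k$ count the points of the second sample that lie in $E_k(g)$. Since an error involves two categories,
\begin{equation}\label{eq:pop}
\forall\theta>0,\qquad\sum_{k:\pi_k<\theta}\bar n_k\le2m\sum_{k:\pi_k<\theta}\pi_k .
\end{equation}
Choose $\beta$ minimizing the convex piecewise affine function
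\[
\Phi(\beta)=\sum_{i=1}^{2m}F_i(g,\beta)+2\sum_k\bar n_k\beta_k
\]
over $[0,\infty)^C$. We may take $\beta\in[0,1]^C$, as lowering a larger coordinate to $1$ does not change $F$. By optimality, $\Phi$ has a subgradient at $\beta$ with nonnegative coordinates. This means that the $q_i$ can be chosen with $\sum_ia_{ik}\le2\bar n_k$ for all $k$. By \eqref{eq:pop}, $(g,\beta)$ is one of the pairs defining $S$.

Let $w_i=F_i(g,0)-F_i(g,\beta)$. From $\Phi(\beta)\le\Phi(0)$ we get $\sum_{i\le2m}w_i\ge2\sum_k\bar n_k\beta_k$. On the other hand, $w_i$ vanishes unless $z_i$ is a margin error, in which case it is at most the sum of the penalties of the two categories involved. So $\sum_{i>m}w_i\le\sum_kM_k\beta_k$. Consequently,
\[
\sum_{i>m}F_i(g,0)-\sum_{i\le m}F_i(g,0)\le S+2\sum_{i>m}w_i-\sum_{i\le2m}w_i\le S+2\sum_k(M_k-\bar n_k)_+ .
\]
Average over the second sample. The left-hand side becomes $m(L_\gamma(g)-L_{\gamma,m}(g))$. With $\psi(\theta)=1\wedge(m\theta)^{-1/2}\le\bar\rho(\theta)$, the binomial variable $M_k$ satisfies
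\[
\E(M_k-\bar n_k)_+\le\bar n_k\wedge\sqrt{\bar n_k}\le(m\pi_k+\bar n_k)\psi(\pi_k).
\]
By \eqref{eq:pop} and \eqref{eq:layer}, these terms sum to at most $3m\sum_k\pi_k\bar\rho(\pi_k)$. It remains to take the supremum over $g$ and to average over the first sample.
\end{proof}

\section{Conclusions}\label{sec:conc}
Under polynomial growth of the fat-shattering dimensions, the worst-case empirical Rademacher complexity of a multi-category margin classifier splits into a sum over the categories. Each term depends only on how often the category takes part in a margin error. The dependency on $C$ studied in \cite{Gue,MLG} is the special case in which these frequencies are equal, and it disappears for long-tailed profiles.

Two questions remain open. For $d=2$, the terms in Theorems~\ref{thm:main} and~\ref{thm:lower} match when $\Lambda\ge\ell\ln^4(e\ell)$, but we have not removed the factor $\ln^2(e\ell)$ that can separate them otherwise. Also, the class in Theorem~\ref{thm:risk} is defined through $P$. It would be useful to have an equally sharp guaranteed risk in terms of the confusion matrix observed on the training sample.

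\appendix
\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}
We first bound the fat-shattering dimension of a class of maxima, and then remove the sparsity by grouping the points at random. Bounds for maxima with an additional logarithmic factor are given in \cite{AK}. The version needed here uses the $\epsilon$-net argument of Haussler and Welzl \cite{HW}.

\begin{lemma}\label{lem:max}
Let $\HH$ have entropy constant $V$. The class of functions $S\mapsto\max_{t\in S}h(t)$, $h\in\HH$, on the nonempty sets $S$ of at most $B$ points, has dimension at most $cV\epsilon^{-d}\ln(eB)$ at every scale $\epsilon$.
\end{lemma}

\begin{proof}
Suppose that $S_1,\dots,S_n$ are $\epsilon$-shattered, with $n\ge1$, levels $v_i$ and functions $h_I$, $I\subseteq[n]$. Two of these functions differ by at least $2\epsilon$ at some point, so $V\epsilon^{-d}\ge\ln2$. Thus $q=\lceil2048(32^dV\epsilon^{-d}+1)\rceil\le cV\epsilon^{-d}$, and we may assume $n>q$.

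Two independent uniform subsets of $[n]$ satisfy $|I\setminus I'|<n/8$ with probability at most $e^{-n/32}$. Hence there is a family $\mathcal I$ of $\lfloor e^{n/64}\rfloor\ge e^{n/128}$ subsets with $|I\setminus I'|\ge n/8$ for all distinct $I,I'\in\mathcal I$.

Fix $I\in\mathcal I$. For $i\in I$, choose $t_I(i)\in S_i$ with $h_I(t_I(i))\ge v_i+\epsilon$, and put
\[
\chi_h(i)=1\wedge\frac{\big(v_i+\epsilon-h(t_I(i))\big)_+}{2\epsilon}.
\]
Draw $w,w'$ independently and uniformly from $I^q$. Call $w$ \emph{bad} if $\chi_{h_{I'}}$ vanishes on $w$ for some $I'\in\mathcal I\setminus\{I\}$. Since $\chi_{h_{I'}}=1$ on $I\setminus I'$, Chebyshev's inequality applied to $w'$ gives
\[
\mathbb P(w\mbox{ is bad})\le2\,\mathbb P\Big(\exists h\in\HH:\ \sum_{j=1}^q\big(\chi_h(w_j')-\chi_h(w_j)\big)\ge q/16\Big).
\]
Condition on the unordered pairs $\{w_j,w'_j\}$. Partition $\HH$ into cells of diameter at most $\epsilon/32$ for the empirical measure of the $2q$ points $t_I(w_j),t_I(w'_j)$. Within a cell, the sum varies by at most $q/32$. Hoeffding's inequality for one function per cell bounds the right-hand side by $2\exp(32^dV\epsilon^{-d}-q/2048)<1$.

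We can therefore encode $I$ by the set $\{(w_j,t_I(w_j)):j\in[q]\}$, for some $w$ that is not bad. If $I'$ has the same code, then $\chi_{h_{I'}}$ vanishes on $w$, so $I'=I$. There are at most $(enB/q)^q$ codes. Thus $n/q\le128\ln(enB/q)$, which implies $n\le cq\ln(eB)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $b=\max(1,\lfloor1/(4\tau)\rfloor)$, so that $1/(8\tau)\le b\le1/\tau$. For $U\in\mathcal U$, define $U^*(i_1,\dots,i_b)=\max_jU_{i_j}$ on $[m]^b$, equipped with the uniform measure.

Let $U,U'\in\mathcal U$. If $i_j$ is the only index in the union of their supports, then $|U^*-U'^*|=|U_{i_j}-U'_{i_j}|$. It follows that
\[
\E|U^*-U'^*|^p\ge b\big(1-2\tau(b-1)\big)\|U-U'\|_p^p\ge\frac{\|U-U'\|_p^p}{16\tau}.
\]
Adjoin to the domain of $\HH$ a point where all functions vanish, which preserves the entropy constant. Each value of $U^*$ is then a maximum of $h$ over at most $bB+1$ points. By Lemma~\ref{lem:max}, the class $\{U^*\}$ has dimension at most $cV\epsilon^{-d}\ln(eB/\tau)$ at every scale $\epsilon$. Lemma~\ref{lem:part} partitions it into at most $\exp(cV\epsilon^{-d}\ln(eB/\tau))$ cells of $L_p$-diameter at most $\epsilon/4$. The corresponding cells of $\mathcal U$ have diameter at most $\epsilon\tau^{1/p}$.
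\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
That a union of $C$ classes can gain a factor $\ln C$ in dimension goes back to Eisenstat and Angluin \cite{EA}. We need a gain for each category separately.

Let $\mathcal X=[m]$ and $z_i=(i,1)$. Take $\G_1=\{\gamma\}$ and $\G_k=\{\gamma(h-1):h\in\HH_k\}$ for $k\ge2$. Here $\HH_k\subset[0,1]^m$ is finite and contains $0$, its elements have at most $m\pi_k$ nonzero coordinates, and $\edim(\HH_k)\le D\epsilon^{-d}$. Then Hypothesis~\ref{hyp} holds, $f_{g,\gamma}(z_i)=\gamma-\frac\gamma2\max_{k\ge2}h_k(i)$, and $\G(\pi,P_m)=\G$.

\paragraph{Reduction to one category}
Permute the coordinates of each $\HH_k$ uniformly and independently. Let $h_k^*$ maximize $\langle\sigma,h\rangle$ over the permuted class, ties being broken by a fixed order on the original class. Let $\xi_k$ be independent Bernoulli variables of mean $1/8$, and set $h_k=\xi_k\one_{\{\sum_i\sigma_i\ge0\}}h_k^*$.

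Fix $i$, and let $h_k^\pm$ be the value of $h_k(i)$ when $\sigma_i$ is set to $\pm1$. Adding the two optimality inequalities shows that $h_k^*(i)$ is nondecreasing in $\sigma_i$, so $h_k^+\ge h_k^-\ge0$. Hence
\[
\max_kh_k^+-\max_kh_k^-\ge\sum_k(h_k^+-h_k^-)\one_{\{\forall l\ne k,\ h_l^+=0\}} .
\]
Given $\sigma$, the categories are independent and the coordinates with a positive sign are exchangeable. Since $h_l=0$ unless there are at least $m/2$ such coordinates, $\mathbb P(h_l^+>0\mid\sigma)\le\pi_l/4$. Each indicator above thus has conditional mean at least $1/2$. Summing over $i$,
\[
\E\langle\sigma,\max_kh_k\rangle\ge\frac12\sum_{k\ge2}\E\langle\sigma,h_k\rangle\ge\frac m{32}\sum_{k\ge2}\hat R_m(\HH_k).
\]
The last step is Harris's inequality: the increasing functions $\max_h\langle\sigma,h\rangle$ and $\one_{\{\sum_i\sigma_i\ge0\}}$ are nonnegatively correlated. Some choice of the permutations therefore gives $\hat R_m(\F_{\G,\gamma})\ge\frac\gamma{64}\sum_{k\ge2}\hat R_m(\HH_k)$. As $\pi_1=\pi_2$, it remains to achieve $m\hat R_m(\HH_k)\ge cn\rho(\pi_k)$, where $n=m\pi_k\ge1$. We evaluate $u,\ell,\Lambda$ at $\pi_k$.

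\paragraph{Construction for one category}
A \emph{selector} of height $\delta$ and size $s$ consists of $q=\lfloor1/\pi_k\rfloor$ disjoint sets of $s$ points. Its functions are $0$ and $\delta$ times the indicator of one of these sets. Selectors of total size at most $n$ fit on disjoint parts of $[m]$. Let $\HH_k$ consist of the sums of one function from each selector.

A shattered set contains at most one point of each selector, so $\edim(\HH_k)$ is at most the number of selectors of height at least $2\epsilon$. For $q$ independent sums $T_j$ of $s$ random signs, the standard binomial lower tail gives $\E\max_j(T_j)_+\ge c(s\wedge\sqrt{s\ln(eq)})$. Each selector thus adds at least $c\delta(s\wedge\sqrt{s\ell})$ to $m\hat R_m(\HH_k)$.

If $d<2$ or $u<16$, take $v=\lfloor D\wedge n\rfloor$ selectors of height $1$ and size $\lfloor n/v\rfloor$. They give $cn(1\wedge u^{-1/2})$, as required.

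If $d>2$ and $u\ge16$, take $\lfloor Du\rfloor=\lfloor n/\ell\rfloor$ selectors of height $u^{-1/d}$ and size $\lfloor\ell\rfloor$. They give $cnu^{-1/d}$.

If $d=2$ and $u\ge16$, let $J=\lfloor\log_{16}u\rfloor\ge c\Lambda$ and $v_j=\lfloor D\rfloor4^j$. We use the better of two classes.
\begin{itemize}
\item For each $j\in[J]$, take $v_j$ selectors of height $2^{-j}$ and size $\lfloor n/(Jv_j)\rfloor\ge\lfloor\ell\rfloor$. The dimension is at most $\sum_{j:2^{-j}\ge2\epsilon}v_j\le D\epsilon^{-2}$, and $m\hat R_m(\HH_k)\ge c\sqrt{nDJ\ell}$.
\item Take $v_0$ disjoint sets of $4^J\lfloor n/v_J\rfloor$ points, and divide each into four equal pieces, recursively $J$ times. Let $\HH_k$ consist of the sums $\sum_{j=1}^J2^{-j}\one_{S_j}$, where $S_j$ is any union of pieces of depth $j$. Then $m\hat R_m(\HH_k)\ge c\sum_j2^{-j}\sqrt{nv_j}\ge cJ\sqrt{nD}$. Every function varies by less than $2^{-j}$ on a piece of depth $j$, and is constant on a piece of depth $J$. So if $2^{-j}\le2\epsilon$ or $j=J$, an $\epsilon$-shattered set has at most one point in each piece of depth $j$. This gives $\edim(\HH_k)\le D\epsilon^{-2}$.
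\end{itemize}
The larger of the two values is at least $c\sqrt{nD\Lambda(\Lambda+\ell)}$. \qed

\section{Technical Results}\label{app:tech}
We use Theorem~4.4 of \cite{RV} (inequality (1.4) there) in the following form. There are absolute constants $c_0\in(0,1/2]$ and $c_1$ with this property. Let $\eta\in(0,1)$, $t\in(0,1/2)$, and let $\mathcal S\subset[-1,1]^n$ have at least two elements, at mutual sup-norm distances at least $t$. Then the fat-shattering dimension $v\ge1$ of $\mathcal S$ at scale $c_0\eta t$ satisfies
\begin{equation}\label{eq:RV}
\ln|\mathcal S|\le c_1v\ln^{1+\eta}\big(e^2n/(vt)\big).
\end{equation}
The iteration over doubling exponents in the next proof also comes from \cite{RV}.

\begin{proof}[Proof of Lemma~\ref{lem:part}]
For all large $r$, the whole class has the required diameter. We refine the partition by downward induction on $r$. In this proof, $p=2^r$, $\delta=\kappa_r\epsilon$ and $a=2^{1+3/d}\ge\kappa_{r+1}/\kappa_r$. Consider a cell of $L_{2p}(\mu)$-diameter at most $a\delta$, and $N\ge2$ of its functions at mutual $L_p(\mu)$-distances at least $\delta/2$. Let $f_0$ be one of them.

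For two distinct such functions, the Paley--Zygmund inequality applied to $|f-f'|^p$ and Markov's inequality give
\[
\mu(|f-f'|\ge\delta/4)\ge\tfrac12(2a)^{-2p},\qquad\mu(|f-f_0|>4a^2\delta)\le\tfrac1{16}(2a)^{-2p}.
\]
Truncate the functions $f-f_0$ to $[-4a^2\delta,4a^2\delta]$. Any two still differ by at least $\delta/4$ on a set of measure at least $\zeta=\frac14(2a)^{-2p}$. Draw $n=\lceil2\ln(N)/\zeta\rceil$ points from $\mu$. By a union bound, with positive probability they separate all pairs by $\delta/4$.

After rescaling, apply \eqref{eq:RV} with $t=1/(16a^2)$ and $\eta=1/(2r)$. Here $v\le cV(r/\delta)^d$, and $x=\ln(N)/v$ satisfies $x\le c_1(\ln x+cp)^{1+\eta}$. If $\ln x\le p$, then $x\le cp$, since $p^\eta=\sqrt2$. Otherwise $x\le c\ln^2x$, so $x\le c$. In both cases
\[
\ln N\le c\,2^rV(r/\delta)^d=cV\epsilon^{-d}r^{-2}.
\]
A maximal family of this kind splits the cell into $N$ parts of $L_p(\mu)$-diameter at most $\delta$. The lemma follows since $\sum_rr^{-2}<\infty$.
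\end{proof}

The last lemma is a form of Talagrand's chaining with truncated distances for Bernoulli processes.

\begin{lemma}[After \cite{Tal}]\label{lem:chain}
Inequality \eqref{eq:chain} holds for every map $F:\{-1,1\}^m\to[0,1]^m$ and all increasing partitions $(\A_j)_{j\in\mathbb Z}$ that are trivial for small enough $j$.
\end{lemma}

\begin{proof}
Choosing the best representative in each cell gives $\A_j$-measurable vectors $F^j\in[0,1]^m$ with $\E\sum_i(\lambda_j\wedge|F_i-F_i^j|)^2\le V_j$. Fix $j_0\le0$ such that $\A_{j_0}$ is trivial. Let $j_i$ be the first $j\ge j_0$ with $|F_i^{j+1}-F_i^j|>\lambda_j$, or $\infty$ if there is none. Set
\[
Z_i^j=(F_i^{j+1}-F_i^j)\one_{\{j<j_i\}},\qquad G=F^{j_0}+\sum_{j\ge j_0}Z^j\in[0,1]^m .
\]
The vector $F^{j_0}$ is constant. The vector $Z^j$ takes at most $|\A_{j+1}|$ values, and $\E\langle Z^j,Z^j\rangle\le2V_j+32V_{j+1}$. For fixed $z$, $\E\exp(\langle\sigma,z\rangle/\lambda-\langle z,z\rangle/(2\lambda^2))\le1$. Summing over the values of $Z^j$ and using Jensen's inequality,
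\[
\E\langle\sigma,Z^j\rangle\le\lambda_j\ln|\A_{j+1}|+\lambda_j^{-1}(V_j+16V_{j+1}).
\]
This bounds $\E\langle\sigma,G\rangle$ as required.

For the remainder, we claim that
\[
|F_i-G_i|\le8\sum_j\lambda_j\one_{\{|F_i-F_i^j|>\lambda_j/2\}} .
\]
If $F_i\ne G_i$, choose $j>j_0$ with $2\lambda_j<|F_i-G_i|\le8\lambda_j$. If $j\le j_i$, then $|G_i-F_i^j|\le\frac43\lambda_j$, so the $j$th indicator equals $1$. If $j>j_i$, then the indicator of index $j_i$ or $j_i+1$ equals $1$, by the definition of $j_i$. This proves the claim, which gives $\E\sum_i|F_i-G_i|\le32\sum_j\lambda_j^{-1}V_j$.
\end{proof}

\end{document}
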